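# Limits of Decoupling RIS and Spreading Factor Allocation under a Same-Trend Condition via Multi-Player Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study $N\ge2$ devices that learn an allocation of $K\ge N$ always-available reconfigurable intelligent surfaces (RISs) and $M$ spreading factors (SFs) from independent success/failure feedback. Tong et al. argue that success probabilities follow the same trend over the RISs at every SF, so that the two resources can be learned separately. We determine how much such a trend can save.

For evenly spaced data rates and an optimality gap of at least $\Delta$, where $\Delta\le10^{-4}/M$, a purely ordinal trend leaves the worst-case coefficient of $\ln T$ in the regret at $\Omega(NKM/\Delta)$. Suppose instead that, within each of $G$ known balanced clusters of devices, the differences between links agree across SFs up to a known constant factor $\kappa\ge4$. Then the optimal worst-case coefficient is
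$$\Theta\left(\frac{NK}{\Delta}+\frac{NM}{\Delta}\min\left\{N,\ \Big(\frac N\Delta\Big)^{1/2},\ \Big(\frac{GN}\Delta\Big)^{1/3}\right\}\right).$$
The lower bound holds for centralized policies. The upper bound is attained by numbered, synchronized devices that sense collisions and know neither $\Delta$ nor the horizon $T$. Its proof rests on an extremal inequality for cycles in weighted digraphs.

## I. Introduction

In an RIS-assisted uplink, an Internet-of-Things device chooses a surface to reflect its signal and an SF that fixes its data rate. The surface is contested, because two devices on one RIS collide. The SF is private. With unknown channels, this is a multi-player multi-armed bandit problem with $NKM$ unknown success probabilities.

Tong et al. [1] propose to avoid this product. They reason that an RIS that is better at one SF is better at all SFs, so any one SF suffices to explore the RISs. Their E2Boost algorithm first allocates the RISs by the game-of-thrones dynamics [2] and then learns the SFs on the allocated RISs. They state an $\mathcal O(\log^{1+\delta}T)$ regret bound whose RIS-assisted part does not contain $M$.

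However, ranking the RISs does not determine the assignment. To settle who receives a contested RIS, one must know how much each device gains from it at its best SF. Some links outside the optimal assignment must therefore be tested at many SFs. The question is how many.

To our knowledge, earlier results do not answer it. Centralized semi-bandit algorithms for independent rewards [3], [4] ignore the trend and give $\mathcal O(NKM\log^2N\ln T/\Delta)$. For a single rate, the distributed BEACON algorithm [5] gives $\tilde{\mathcal O}(N^2K\ln T/\Delta)$ and allows correlated rewards. Ref. [6] treats distributed channel and rate selection by adding sequential halving over rates to the dynamics of [2].

Structure has been exploited for a single player. Ref. [7] does so for channel and rate selection, and [8] shows that dominance between categories of arms can turn a product of dimensions into a sum. The general theory of structured bandits [9], [10] expresses the optimal constant as the value of an optimization problem, but does not say how it scales with the network. Finally, [11] studies how a few noiseless value queries supplement rankings in matching, with approximation as the goal.

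We obtain the scaling for the same-trend model. Our contributions are the following.

- We give a two-device network with the same trend in which the first stage of E2Boost aims at the wrong assignment. We also show that, for small gaps and evenly spaced rates, an ordinal trend cannot remove the product $NKM$.
- Under a quantitative trend condition, we construct networks in which the regret equals, in order, the cost of testing $w=\min\{N,(N/\Delta)^{1/2},(GN/\Delta)^{1/3}\}$ links per device at every SF whose rate is at least half the top rate. This lower bound needs $\kappa\ge4$ and a gap that is small relative to the rate spacing.
- We give a distributed algorithm that matches this bound, up to a factor depending only on $\kappa$, for evenly spaced, geometric and LoRa rate tables. For evenly spaced rates, the optimal coefficient thus has the single-SF order $NK/\Delta$ exactly when $K=\Omega(wM)$.

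Sections II and III describe the model and the performance measure. Section IV contains the lower bounds and Section V the algorithm. Section VI concludes, and the proofs follow in the appendices.

## II. System Model

### A. Transmission and Feedback

There are $N\ge2$ devices, $K\ge N$ RISs and $M$ SFs with normalized rates $1=c_1>\dots>c_M>0$. We put $c_{M+1}=0$. The RISs are never occupied by cellular users. This is the case $P_a=0$, for which [1, Remark 3] computes a saving of a factor $M$.

A *link* is a device–RIS pair $e=(n,k)$. In each slot, every device picks an RIS and an SF. Devices that pick the same RIS earn nothing and observe the collision. A device that is alone on link $e$ with SF $m$ succeeds with probability $\theta_{e,m}$, observes the outcome, and earns $c_m$ on success. Outcomes are independent across devices and slots.

### B. The Same-Trend Condition

The devices are partitioned into $G$ known clusters, each of size $\lfloor N/G\rfloor$ or $\lceil N/G\rceil$. A link belongs to the cluster of its device. For $\kappa\ge1$, let $\Theta_\kappa$ be the compact set of $\theta\in[0,1]^{NKM}$ such that
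$$\theta_{e,1}\le\dots\le\theta_{e,M}\quad\text{for every link }e,\tag{1}$$
and, for all links $e,f$ of one cluster and all SFs $m,m'$,
$$\theta_{e,m}-\theta_{f,m}\le\kappa\,(\theta_{e,m'}-\theta_{f,m'})_+ .\tag{2}$$

Condition (2) implies that the vectors $\theta_e$ of a cluster are totally ordered coordinatewise. It also implies that their differences at any two SFs agree within a factor $\kappa$. Let $\Theta_\infty$ be the larger class that requires only (1) and the total order.

The case $G=N$ is the device-by-device trend of [1, Section III]. The case $G=1$ models a fading law common to the network. For instance, suppose that the SINR of link $e$ in dB is $g_e+Y$, where the law of $Y$ depends only on the cluster, and that SF $m$ has threshold $\Psi_m$. Then (2) holds if the density of $Y$ varies by at most a factor $\kappa$ on an interval containing all $\Psi_m-g_e$.

## III. Problem Formulation

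An *allocation* $a$ is a set of $N$ link–SF pairs, one per device, on distinct RISs. Let $\mathcal A$ be the set of allocations. The sum rate of $a$ is
$$\mu_\theta(a)=\sum_{(e,m)\in a}c_m\theta_{e,m}.$$
For a profile with collisions, the colliding devices are omitted from the sum.

Let $a^*$ be an optimal allocation and let $\Delta_a=\mu_\theta(a^*)-\mu_\theta(a)$. The *gap* of $\theta$ is $\min_{a\in\mathcal A\setminus\{a^*\}}\Delta_a$. If $a_t$ is the profile in slot $t$, the pseudo-regret is
$$\overline{Reg}(T)=\mathbb E\sum_{t=1}^T\Delta_{a_t}.$$

A policy is *uniformly good* on a class if its regret is $o(T^s)$ for every $s>0$ on every member with a positive gap. We study
$$\mathcal C_\kappa(\Delta)=\inf_{\text{policy}}\ \sup_{\theta\in\Theta_\kappa:\ \mathrm{gap}\ge\Delta}\ \limsup_{T\to\infty}\frac{\overline{Reg}(T)}{\ln T},$$
where the infimum is over all policies, centralized or not, that are uniformly good on $\Theta_\kappa$.

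The bounds involve three quantities:
$$w=\min\Big\{N,\Big(\frac N\Delta\Big)^{1/2},\Big(\frac{GN}\Delta\Big)^{1/3}\Big\},\qquad \underline M=|\{m:c_m\ge\tfrac12\}|,\qquad \overline M=\sum_mc_m^2 .$$
We call a rate table *regular* if $\overline M\le2\underline M$. The evenly spaced table $c_m=(M-m+1)/M$ is regular, with $\underline M\ge M/2$. Every geometric table is regular. So is the LoRa table of [1], which has $\underline M=2$ and $\overline M<1.5$.

## IV. Limits of Two-Stage Allocation

### A. The First Stage Can Aim at the Wrong Assignment

Take $N=K=M=G=2$ and $(c_1,c_2)=(1,\frac12)$, with the following vectors $\theta_e$.

| | RIS 1 | RIS 2 |
|---|---|---|
| Device 1 | $(0.60,\ 0.80)$ | $(0.30,\ 0.70)$ |
| Device 2 | $(0.45,\ 0.95)$ | $(0.05,\ 0.55)$ |

This network lies in $\Theta_3$. Its optimum gives RIS 1 to device 1 and has sum rate $0.875$.

The first stage of E2Boost seeks the largest sum of success probabilities at fixed SFs. Whichever SFs are fixed, device 2 gains $0.4$ from RIS 1, whereas device 1 gains at most $0.3$. With exact estimates, the first stage therefore aims to give RIS 1 to device 2. That assignment yields at most $0.825$, so it loses at least $0.05$ per slot.

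Weighting the utilities by the rates does not remove this fixed point. Under the wrong assignment both devices prefer SF 2, and at SF 2 the wrong assignment is the better one. The analysis in [1, Appendix A] identifies the first-stage optimum with the sum-rate optimum, so it does not cover this network.

### B. A Lower Pseudo-Regret Bound

The next theorem limits every repair of the algorithm.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds whenever*
$$0<\Delta\le10^{-4}\min_{m\le\underline M}(c_m-c_{m+1}).\tag{3}$$

*(a) For $4\le\kappa<\infty$, there is a $\theta\in\Theta_\kappa$ with gap at least $\Delta$ on which every policy that is uniformly good on $\Theta_\kappa$ satisfies*
$$\liminf_{T\to\infty}\frac{\overline{Reg}(T)}{\ln T}\ge c\,\frac{NK+Nw\underline M}{\Delta}.$$

*(b) The same statement holds for $\Theta_\infty$ with the right-hand side $c\,NK\underline M/\Delta$.*

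The proof is in Appendix A.

**Remark 1.** Some condition like (3) is natural. If a device's optimal SF is $m<M$, then (1) shows that the gap is at most $c_m-c_{m+1}$.

**Remark 2.** The hard network for (a) has about $N/q$ layers of $q$ devices, with $q$ of order $w$. A reassignment through all layers loses only $\Delta$. A gain of order $q\Delta/N$ per layer, hidden at one SF, makes it optimal.

Condition (2) permits such a gain on a link whose quality differs by that order from the other links of its cluster. About $q+q^2/G$ distinct qualities are needed, and they must fit in $[0,1]$. This produces the square root and the cube root in $w$.

## V. A Matching Distributed Algorithm

### A. Test Plans

A *plan* is a function $\alpha:\mathcal A\to[0,\infty)$ that prescribes how often each allocation is tested. It defines the seminorm
$$\|\delta\|_\alpha^2=\sum_a\alpha_a\sum_{(e,m)\in a}\delta_{e,m}^2 .$$

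We want links of similar quality to share their SF tests. Sharing causes an error on each link, and these errors add up along a cycle of reassignments. The following lemma shows that the sum is under control once a small set of links is tested individually.

**Lemma 1.** *Let a complete digraph on $\nu$ vertices have real arc lengths $\ell$ such that every directed cycle has length at least $\Delta>0$. For every $h>0$, there is a set $S$ of at most $2\nu^2h/\Delta$ arcs such that every directed cycle $C$ satisfies $|C\setminus S|\le\ell(C)/h$.*

The proof is in Appendix B. The lemma was suggested by the theorem of Huang et al. [12] that a simple Eulerian digraph with $\nu$ vertices and $s$ arcs has $\Omega(s^2/\nu^2)$ arc-disjoint cycles. The cycles arising here may overlap, so we use a different argument.

**Lemma 2.** *There is an absolute constant $C_1$ with the following property. Let $1\le\kappa<\infty$, and let $\theta\in\Theta_\kappa$ have gap at least $\Delta\in(0,1]$. Then there is a plan $\alpha$ with*
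$$\sum_a\alpha_a\Delta_a\le C_1\kappa^3\frac{NK+Nw\overline M}{\Delta},\qquad \sum_a\alpha_a\le C_1\kappa^3\frac{NKM}{\Delta^2},$$
*such that the optimal allocation of $\theta$ is optimal for every $\lambda\in\Theta_\kappa$ with $\|\lambda-\theta\|_\alpha\le1$.*

The plan is constructed in Appendix C.

### B. The Estimation and Verification Algorithm

The devices share a slot clock. They know $N$, $K$, the rates, $\kappa$, the clusters and their own indices.

They signal through collisions, as in [13]. To send a bit to device $n'$, device $n$ either visits RIS $n'$ or stays on RIS $n$, while every other device stays on the RIS with its own index. Success counts are broadcast in this way with fixed-length codes. All ties are broken by a common deterministic rule, so all devices take the same decisions.

The pattern of estimating the instance and then following a plan computed from the estimate is standard in structured bandits [9], [10], [14].

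**Algorithm 1.** For each epoch $z=1,2,\dots$:

1. **Estimation phase.** Shift cyclically through the RISs and SFs for $KMz^2$ slots, so that every link–SF pair receives $z^2$ fresh samples. Broadcast the counts. Let $\hat\theta$ be a point of $\Theta_\kappa$ nearest to the empirical means in the maximum norm. Let $\hat\Delta$ be the minimum of $1$ and the gap of $\hat\theta$. If $\hat\Delta<1/z$, end the epoch.
2. **Verification phase.** Let $\alpha$ be the plan of Lemma 2 for $(\hat\theta,\hat\Delta)$, and let $\beta_z=16(2^z+2NKM)$. Play each allocation $a$ for $\lceil\beta_z\alpha_a\rceil$ slots and broadcast the counts. Let $\tilde\theta$ hold the empirical means of this phase. If $\|\tilde\theta-\hat\theta\|_\alpha>1/2$, end the epoch.
3. **Exploitation phase.** Play the optimal allocation of $\hat\theta$ for $2^{2^z}$ slots.

Pairs that are not sampled in the second phase have zero weight in the seminorm.

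### C. Complexity and Feasibility

For a fixed network, signalling takes $\mathcal O(z)$ slots in epoch $z$, and one plan is computed per epoch. The plan is built from negative-cycle searches and concave maximizations over distributions on allocations. The algorithm serves to establish the achievable regret. We have not optimized its constants and do not claim a polynomial running time.

### D. An Upper Pseudo-Regret Bound

**Theorem 2.** *There is an absolute constant $C$ such that, for every rate table, every $1\le\kappa<\infty$ and every $\theta\in\Theta_\kappa$ with gap at least $\Delta\in(0,1]$, Algorithm 1 satisfies*
$$\overline{Reg}(T)\le C\kappa^3\,\frac{NK+Nw\overline M}{\Delta}\,\ln T+\mathcal O\big((\ln\ln T)^3\big)\qquad(T\to\infty).$$
*The constant in the last term depends only on $N,K,M,\kappa$ and $\Delta$.*

The proof is in Appendix D. In particular, Algorithm 1 is uniformly good on $\Theta_\kappa$, and the two theorems combine as follows.

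**Corollary 1.** *For a regular rate table, fixed $4\le\kappa<\infty$, and $\Delta$ satisfying (3),*
$$\mathcal C_\kappa(\Delta)=\Theta\big((NK+Nw\underline M)/\Delta\big).$$

**Remark 3.** For evenly spaced rates and $\Delta\le10^{-4}/M$, the results read as follows.

| Assumption | Worst-case coefficient of $\ln T$ |
|---|---|
| Ordinal trend only | $\Omega(NKM/\Delta)$ |
| One trend per device ($G=N$), fixed $\kappa\ge4$ | $\Theta\big(NK/\Delta+M\min\{N^2/\Delta,\ (N/\Delta)^{3/2}\}\big)$ |
| One trend for the network ($G=1$), fixed $\kappa\ge4$ | $\Theta\big(NK/\Delta+M\min\{N^2/\Delta,\ (N/\Delta)^{4/3}\}\big)$ |

If $K=\mathcal O(N)$ and $\Delta\le G/N^2$, the full product $NKM/\Delta$ is unavoidable even under (2). If $M$ and $\Delta$ are fixed and $N$ is large, then $wM\le K$ and the SFs cost only a constant factor. Thus the insensitivity that [1] anticipates for dense networks is attainable under (2), with threshold $K\asymp wM$.

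**Remark 4.** For the LoRa table, Corollary 1 gives $\Theta(NK/\Delta)$ at every network size, because $w\le K$ and $\underline M=2$. The second term matters for finer tables, which have many rates within a factor of two of the top rate.

## VI. Conclusion and Discussion

For regular rate tables, small gaps and fixed $\kappa\ge4$, we found the order of the optimal worst-case logarithmic regret of joint RIS and SF allocation under a quantitative same-trend condition. In effect, each device pays for a full SF search on $w$ links. A two-stage scheme budgets for one such link, and an unstructured scheme for $K$.

The results concern the coefficient of $\ln T$, and the lower-order term of Theorem 2 can be large. The optimal dependence on $\kappa$, irregular rate tables, and RISs that are intermittently busy remain open.

## Appendix A: Proof of Theorem 1

**1) Building blocks.** We use links on which many SFs have equal throughput, and we raise one SF slightly. This idea comes from the posted-price lower bound of [15].

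Put $\tilde c_m=\max\{c_m,(1+c_m)/3\}\in(\frac13,1]$. Then $\tilde c_m=c_m$ for $m\le\underline M$, and $\tilde c_m-\tilde c_{m+1}\ge(c_m-c_{m+1})/3$. Every network below has the form
$$\theta_{e,m}=(x_e+b_{e,m})/\tilde c_m .$$
The *level* $x_e$ lies in $[\frac1{32},\frac14]$. The *bump* $b_e\in\mathbb R^M$ has at most one nonzero entry, which lies in $(0,3\Delta]$ and has index at most $\underline M$. Such networks have three properties.

(P1) Condition (1) holds. At a bumped index $m<M$, (3) gives $x_e(\tilde c_m-\tilde c_{m+1})\ge10^4\Delta/96\ge b_{e,m}\tilde c_{m+1}$, which is the required inequality. At the other indices it is immediate.

(P2) Two links satisfy (2) with $\kappa=4$ if $b_e=b_f$ or $|x_e-x_f|\ge7\|b_e-b_f\|_\infty$. Indeed, each difference of numerators is then $x_e-x_f$ times a factor in $[\frac67,\frac87]$, and the denominators vary by at most a factor $3$.

(P3) All entries lie in $[\frac1{32},\frac45]$. Since $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$, changing a numerator by $d$ gives a divergence of at most $306d^2$.

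A link is *flat with value $v$* if it has level $v$ and no bump. Its throughput is $v$ at every $m\le\underline M$ and at most $v$ otherwise. A link is *peaked with value $v$* if it has level $v-\Delta$ and bump $\Delta$ at $m=1$. Its throughput is $v$ at $m=1$ and at most $v-\Delta$ otherwise. In each base network, $a^*$ puts device $n$ on its *own* link $(n,n)$ with SF 1.

**2) Change of measure.** Let $W_{e,m}$ count the collision-free uses of $(e,m)$ in $T$ slots. For any $[0,1]$-valued function $Z$ of the history, the data-processing inequality of [16] states that
$$\sum_{e,m}\mathbb E_\theta[W_{e,m}]\,\mathrm{kl}(\theta_{e,m},\lambda_{e,m})\ge\mathrm{kl}(\mathbb E_\theta Z,\mathbb E_\lambda Z).$$

Suppose that $\theta$ and $\lambda$ have the above form, belong to the class, and have different unique optimal allocations. Profiles with collisions are strictly suboptimal, because all entries are positive. Let $Z$ be the fraction of slots in which the optimum of $\theta$ is played. Uniform goodness gives $\mathbb E_\theta Z\to1$ and $\mathbb E_\lambda Z=o(T^{s-1})$ for every $s>0$. So the right-hand side is at least $(1-o(1))\ln T$.

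If the numerators differ only on a set $I$ of pairs, and by at most $d$, then (P3) yields
$$\sum_{(e,m)\in I}\mathbb E_\theta W_{e,m}\ge(1-o(1))\frac{\ln T}{306d^2}.\tag{4}$$

**3) The term $NK/\Delta$.** Make all links peaked, with value $\frac18$ for own links and $\frac18-\Delta$ for the others. The gap is at least $\Delta$, and every collision-free use of a non-own link costs at least $\Delta$.

Consider the sets $\{(n,k),(k,n)\}$ with $n<k\le N$ and the sets $\{(n,k)\}$ with $k>N$. They are disjoint, and there are at least $N(K-1)/2\ge NK/4$ of them. Raising the values in one set to $\frac18+\Delta$ gives a different unique optimum, in which every device has its unique best pair. All these networks lie in $\Theta_4$ by (P2). Summing (4) with $d=2\Delta$ gives a coefficient of at least $NK/(4896\Delta)$.

**4) The layered network.** Set $\sigma=\frac1{16}$ and
$$q=\max\{1,\lfloor w/128\rfloor\},\quad L=\Big\lfloor\frac N{2q}\Big\rfloor,\quad \eta=\frac{14\Delta}L,\quad R=\Big\lceil\frac{\lceil N/G\rceil}L\Big\rceil+1 .$$
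Then $w/256\le q\le N/2$, $L\ge N/(4q)$ and $R\le4q/G+3$. Hence
$$Rq\eta\le56\Big(\frac{4q^3}G+3q^2\Big)\frac\Delta N\le\frac\sigma2 .\tag{5}$$
For $q=1$, the middle expression is at most $196\Delta$. Otherwise it is at most $392/128^2$, by the definition of $w$. Both are below $\frac1{32}$.

Number the devices cluster by cluster. For $1\le i\le L$ and $0\le r<q$, let $U_{i,r}$ be device $rL+i$. Name another $Lq$ devices $V_{i,s}$, with $0\le s<q$, and call the rest spare. We give RIS $n$ the name of device $n$. A cluster meets at most $R$ consecutive values of $r$. Therefore
$$U_{i,r},U_{i',r'}\text{ in one cluster and }r\equiv r'\pmod R\quad\Longrightarrow\quad r=r'.\tag{6}$$

Define potentials $u_n$ for devices and $p_k$ for RISs by
$$u_{U_{i,r}}=2\sigma+(r\bmod R)q\eta,\qquad u_{V_{i,s}}=\sigma,\qquad u_{\text{spare}}=2\sigma,\qquad p_{V_{i,s}}=\sigma+s\eta,$$
and $p_k=0$ for every other RIS. There are four types of links $(n,k)$.

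- *Forward links* $(U_{i,r},V_{i,s})$ are flat with value $u_n+p_k\in[3\sigma,3.5\sigma]$.
- *Own links* are peaked with value $u_n+p_n\in[2\sigma,2.5\sigma]$.
- *Connecting links* $(V_{i,s},U_{i+1,r})$, $i<L$, are peaked with value $u_n+p_k=\sigma$.
- *Remaining links* are peaked with value $\sigma-\Delta$ if $k\le N$, and $\sigma-2\Delta$ if $k>N$.

The ranges follow from (5). The flat levels exceed all peaked levels by at least $\sigma/2>21\Delta$, so $\theta\in\Theta_4$ by (P2).

Define the *slack* of a pair as $u_n+p_k-c_m\theta_{(n,k),m}\ge0$. For every profile $a$,
$$\mu_\theta(a^*)-\mu_\theta(a)=\sum_{\text{collision-free pairs}}\text{slack}\ +\sum_{n\text{ colliding}}u_n\ +\sum_{k\text{ without a sole user}}p_k .\tag{7}$$

Draw an arc $n\to k$ for each forward or connecting link that $a$ uses without collision. These arcs form vertex-disjoint paths, each with at most $L$ forward links. The last device of a maximal path has lost its own RIS to its predecessor. It therefore collides or uses a remaining link, and it contributes at least $\Delta$ to (7). Thus
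$$\mu_\theta(a^*)-\mu_\theta(a)\ge\frac\Delta L\cdot\#\{\text{collision-free forward links of }a\}.\tag{8}$$
An allocation $a\ne a^*$ without such a path uses a remaining link, or an own link with $m>1$. Either has slack at least $\Delta$. So $a^*$ is optimal and the gap is at least $\Delta$.

**5) The alternatives.** Fix $r$, $s$ and $m\le\underline M$. Obtain $\lambda$ by giving the $L$ links $(U_{i,r},V_{i,s})$ a bump of $2\Delta/L=\eta/7$ at SF $m$.

The bumped links have equal bumps. By (6), the level of a bumped link differs by at least $\eta$ from that of every unbumped forward link in its cluster. It differs by at least $\sigma/2$ from every peaked level. Hence $\lambda\in\Theta_4$ by (P2).

Every allocation $a\ne a^*$ satisfies $\mu_\lambda(a)-\mu_\lambda(a^*)\le2\Delta-\Delta_a\le\Delta$. Equality requires all $L$ bumped pairs and $\Delta_a=\Delta$. There is then a single path, namely
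$$U_{1,r}\to V_{1,s}\to U_{2,r}\to\dots\to V_{L,s}.$$
The pair used by its last device has slack $\Delta$, and all other pairs have slack zero. So the devices off the path keep their pairs in $a^*$, and the connecting links use SF 1. The last device cannot use an RIS $k>N$, whose slack is at least $2\Delta$. It therefore uses RIS $U_{1,r}$ with SF 1. This allocation attains equality, so it is the unique optimum of $\lambda$.

The $q^2\underline M$ alternatives alter disjoint sets of pairs. By (4) with $d=2\Delta/L$ and (8),
$$\liminf_{T\to\infty}\frac{\overline{Reg}(T)}{\ln T}\ge\frac\Delta L\cdot q^2\underline M\cdot\frac{L^2}{1224\Delta^2}\ge\frac{Nq\underline M}{4896\Delta}.$$
Since $q\ge w/256$, part (a) follows by taking whichever of the two networks has the larger bound.

**6) Ordinal trend.** Now let $q=\lfloor N/2\rfloor$. Put $u_n=p_n=\sigma$ for $n\le q$, $u_n=2\sigma$ for $n>q$, and $p_k=0$ for $k>q$. The links are as follows.

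- Forward links $(n,k)$, $n\le q<k\le K$, are flat with value $\sigma$.
- Own links are peaked with value $2\sigma$.
- Return links $(n,k)$, $k\le q<n$, are peaked with value $3\sigma-(1+n/N)\Delta$.
- All other links are peaked with value $3\sigma/4$.

Identity (7) holds again, with nonnegative slacks. Apart from the pairs of $a^*$ and the forward links, all slacks are at least $\Delta$. If device $n$ uses a forward link, then RIS $n$ either has no sole user or carries a pair with slack at least $\Delta$. So every collision-free forward link costs at least $\Delta$, and the gap is at least $\Delta$.

For an alternative, bump one forward link $(n,k)$ by $3\Delta$ at one SF $m\le\underline M$. Its vector then dominates those of the other forward links. Flat and peaked levels differ by at least $\sigma/4>21\Delta$. By (P2), both networks lie in $\Theta_\infty$.

Among the allocations containing the bumped pair, exactly one has the least $\Delta_a$:

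- If $k\le N$, the displaced device $k$ has slack at least $(1+k/N)\Delta$. The total loss equals this only if $k$ takes RIS $n$ with SF 1 and no other device changes.
- If $k>N$, RIS $n$ accounts for a loss of at least $(1+(q+1)/N)\Delta$. The total loss equals this only if device $q+1$ takes RIS $n$ with SF 1 and no other device changes.

This least loss is at most $2\Delta<3\Delta$, so the alternative has a unique optimum different from $a^*$. There are $q(K-q)\underline M\ge NK\underline M/6$ alternatives. Summing (4) with $d=3\Delta$ proves (b). ∎

## Appendix B: Proof of Lemma 1

Start with $S=\emptyset$. While some cycle $C$ has $|C\setminus S|>\ell(C)/h$, add its arcs to $S$. The process terminates, and it remains to bound $|S|$. The selected cycles have total length at most $h|S|$.

Let $d(x,y)$ be the length of a shortest path from $x$ to $y$, with $d(x,x)=0$. It is well defined because all cycles have positive length. For a vertex $y$ and an arc $(x,x')$, put
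$$g_y(x,x')=\ell(x,x')+d(x',y)-d(x,y)\ge0 .$$
The sum of $g_y$ around a cycle equals the length of that cycle. The selected cycles cover $S$, so summing over all $y$ gives
$$\sum_y\sum_{(x,x')\in S}g_y(x,x')\le\nu h|S| .\tag{9}$$

Let $O_x=\{x':(x,x')\in S\}$. Every nonempty closed walk has length at least $\Delta$. Hence, for $x'\in O_x$,
$$g_x(x,x')=\ell(x,x')+d(x',x)\ge\Delta .$$
For distinct $x',x''\in O_x$, the inequalities $\ell(x,x')\ge d(x,x')$ and $\ell(x,x'')\ge d(x,x'')$ give
$$g_{x''}(x,x')+g_{x'}(x,x'')\ge d(x',x'')+d(x'',x')\ge\Delta .$$
These inequalities use distinct terms of (9). Its left-hand side is therefore at least
$$\Delta\sum_x\Big(|O_x|+\binom{|O_x|}2\Big)\ge\frac\Delta2\sum_x|O_x|^2\ge\frac{\Delta|S|^2}{2\nu}.$$
Comparing with (9) gives $|S|\le2\nu^2h/\Delta$. ∎

## Appendix C: Proof of Lemma 2

**1) Reassignments as cycles.** Relabel the RISs so that $a^*$ uses the links $(n,n)$. Call a link $(n,k)$ *occupied* if $n\ne k\le N$, and *free* if $k>N$. If $K>N$, let $f_n$ be a free link of device $n$ whose vector dominates those of its other free links. It exists by (2). An allocation is *reduced* if all its free links are among the $f_n$.

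An allocation differs from $a^*$ by disjoint components of three kinds: a change of SF on an own link, a cycle of devices each taking the next one's RIS, or a path of such moves ending at a free RIS. Applying one component alone gives an allocation, which we call *elementary*. For every parameter $\lambda$, the change in sum rate is additive over components. It therefore suffices to show that no elementary allocation beats $a^*$ under $\lambda$.

Let $v_e=\max_mc_m\theta_{e,m}$. On the vertices $1,\dots,N$, give the arc $n\to k$ length $v_{(n,n)}-v_{(n,k)}$. If $K>N$, add a vertex $0$, with arcs $n\to0$ of length $v_{(n,n)}-v_{f_n}$ and arcs $0\to n$ of length $0$.

The length of each directed cycle is the loss of an elementary allocation, so it is at least $\Delta$. Conversely, each cycle or path component gives a directed cycle that contains its occupied links and has length at most its loss.

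**2) A design inequality.** We use a penalized form of the Kiefer–Wolfowitz argument [17], similar to the barrier designs of [18]. Let $X_\phi:\mathcal A\to[0,\infty)$ be finitely many nonzero functions. Let $\omega_\phi>0$, $Q=\sum_\phi\omega_\phi$ and $\varepsilon>0$. We claim that there is a distribution $\pi$ on $\mathcal A$, with $\bar X_\phi=\mathbb E_\pi X_\phi>0$, such that
$$\mathbb E_\pi\Delta_a\le\varepsilon,\qquad\text{and}\qquad\sum_\phi\omega_\phi\frac{X_\phi(a)}{\bar X_\phi}\le3Q\quad\text{whenever }\Delta_a\le2\varepsilon .\tag{10}$$

To see this, let $\pi$ maximize $\sum_\phi\omega_\phi\ln\bar X_\phi-(Q/\varepsilon)\bar\Delta$, where $\bar\Delta=\mathbb E_\pi\Delta_a$. The derivative towards the point mass at any $a$ is nonpositive, so
$$0\le\sum_\phi\omega_\phi\frac{X_\phi(a)}{\bar X_\phi}\le Q+\frac Q\varepsilon(\Delta_a-\bar\Delta).$$
Taking $a=a^*$ gives the first claim. The second follows from $\bar\Delta\ge0$.

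**3) Cells at one scale.** Steps 3–5 are carried out for each $j=0,\dots,\lceil\log_2(N/\Delta)\rceil$, with
$$\varepsilon=2^j\Delta,\qquad h=\kappa2^{j/2}w\Delta/N,\qquad\rho=h/(48\kappa).$$
If $w<N$, take $S$ from Lemma 1 and call the occupied links outside $S$ *light*. Since $\nu\le3N/2$, we have $|S|\le4.5\kappa2^{j/2}Nw$. If $w=N$, no link is light. In both cases, summing over components shows that
$$\text{every allocation }a\text{ has at most }\Delta_a/h\text{ light links.}\tag{11}$$

Within each cluster, group the light links into *cells* by binning $\theta_{e,1}$ in intervals of length $\rho/\kappa$. A cluster has at most $1+48\kappa^2/h$ such cells. By (2), two links in a cell satisfy $\|\theta_e-\theta_f\|_\infty\le\rho$. Each own link, each $f_n$ and each occupied link that is not light forms a cell by itself. Every link of a reduced allocation thus lies in a cell.

For a light cell $B$, let $r_B$ be the minimum of $2\varepsilon/h$ and the size of its cluster. For the other cells, let $r_B=1$. By (11), an allocation with $\Delta_a\le2\varepsilon$ has at most $r_B$ links in $B$. If $w<N$, then
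$$\sum_{B\text{ light}}r_B\le N+48\kappa^2\min\Big\{\frac Nh,\frac{2G\varepsilon}{h^2}\Big\}\le N+\min\Big\{\frac{48\kappa N^2}{w\Delta},\frac{96GN^2}{w^2\Delta}\Big\}\le N+96\kappa Nw,$$
because either $w^2=N/\Delta$ or $w^3=GN/\Delta$. The other cells number at most $2N+|S|$ if $w<N$, and at most $N^2+N$ if $w=N$. Since $w\ge1$, in all cases
$$D:=\sum_Br_B\le104\kappa2^{j/2}Nw .\tag{12}$$

For each light cell $B$, let $m_B$ be a best SF of one fixed member. On every member, $m_B$ loses at most $2\rho$ against the best SF. Let $a^\circ$ be obtained from $a$ by switching each light link to the SF $m_B$ of its cell. By (11),
$$\Delta_{a^\circ}\le\Delta_a+2\rho\Delta_a/h\le2\Delta_a .\tag{13}$$

**4) The plan at one scale.** Apply (10) twice.

- Let $X_{B,m}(a)$ count the pairs $(e,m)\in a$ with $e\in B$, and let $\omega_{B,m}=c_m^2r_B$. Then $Q=\overline MD$. Call the resulting distribution $\pi$.
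- Use the indicators of the light links, with unit weights, so that $Q\le N^2$. Call the resulting distribution $\pi'$. If there are no light links, let $\pi'$ be the point mass at $a^*$.

Put
$$\gamma=864\kappa^2\overline MD/\varepsilon^2,\qquad\gamma'=432\kappa^2N^2/\varepsilon^2 .$$
For every $a$, add $\gamma\pi(a)$ to $\alpha_a$, and add $\gamma\pi(a)+\gamma'\pi'(a)$ to $\alpha_{a^\circ}$. The added weight is $2\gamma+\gamma'$. By (10), (12) and (13), the added cost is at most
$$3\gamma\varepsilon+2\gamma'\varepsilon=\mathcal O\big(\kappa^32^{-j/2}Nw\overline M/\Delta+\kappa^22^{-j}N^2/\Delta\big).\tag{14}$$

**5) Reduced allocations.** Let $\lambda\in\Theta_\kappa$ and $\delta=\lambda-\theta$, with $\|\delta\|_\alpha\le1$. Put $\zeta_e=|\delta_{e,m_B}|$ for a light link $e\in B$, and $\zeta_e=0$ for every other link. By the choice of the weights,
$$\gamma\,\mathbb E_\pi\sum_{(f,m)\in a}(\delta_{f,m}^2+\zeta_f^2)\le1,\qquad\gamma'\,\mathbb E_{\pi'}\sum_{(f,m)\in a}\zeta_f^2\le1 .\tag{15}$$

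For $e,f$ in one light cell $B$, condition (2) for $\lambda$ gives
$$|\delta_{e,m}-\delta_{f,m}|\le\kappa|\lambda_{e,m_B}-\lambda_{f,m_B}|+\rho\le\kappa(\zeta_e+\zeta_f)+2\kappa\rho .$$
Define $y_{B,m}=\min_{f\in B}(|\delta_{f,m}|+\kappa\zeta_f)$. For every cell $B$ and every $e\in B$, we then have
$$|\delta_{e,m}|\le y_{B,m}+\kappa\zeta_e+2\kappa\rho\,\mathbb I(e\text{ is light}).\tag{16}$$

Fix a reduced allocation $a$ with $\Delta_a\le2\varepsilon$. We bound the contribution of each term of (16) to $\sum_{(e,m)\in a}c_m|\delta_{e,m}|$.

First, (15) gives $\sum_{B,m}\bar X_{B,m}y_{B,m}^2\le2\kappa^2/\gamma$. By the Cauchy–Schwarz inequality, $X_{B,m}(a)\le r_B$ and (10),
$$\sum_{B,m}c_mX_{B,m}(a)y_{B,m}\le\Big(\sum_{B,m}c_m^2r_B\frac{X_{B,m}(a)}{\bar X_{B,m}}\Big)^{1/2}\Big(\frac{2\kappa^2}\gamma\Big)^{1/2}\le\Big(\frac{6\kappa^2\overline MD}\gamma\Big)^{1/2}=\frac\varepsilon{12}.$$

Second, the same argument with $\pi'$ gives $\kappa\sum_{(e,m)\in a}\zeta_e\le\kappa(3N^2/\gamma')^{1/2}=\varepsilon/12$.

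Third, by (11), the last term contributes at most $2\kappa\rho\cdot2\varepsilon/h=\varepsilon/12$.

Hence $|\mu_\lambda(a)-\mu_\theta(a)|\le\varepsilon/4$. Given any reduced $a\ne a^*$, choose the scale with $\varepsilon\le\Delta_a<2\varepsilon$, and apply this bound to both $a$ and $a^*$. It yields
$$\mu_\lambda(a)-\mu_\lambda(a^*)\le-\Delta_a/2 .\tag{17}$$

**6) The other free links.** Let $e\ne f_n$ be a free link of device $n$, and write $f=f_n$. Choose an elementary allocation containing $e$ with the least loss $g_e\ge\Delta$, and let $m'$ be its SF on $e$. Replacing $(e,m')$ by $(f,m')$ gives an allocation, because an elementary allocation uses at most one free RIS. Its loss is at most $g_e$.

Add weight $32\kappa^2/g_e^2$ to each of these two allocations. Then $\|\delta\|_\alpha\le1$ implies
$$\kappa(|\delta_{e,m'}|+|\delta_{f,m'}|)\le g_e/4 .$$

Let $a$ be any elementary allocation containing a pair $(e,m)$. Let $a'$ be the reduced allocation with $(f,m)$ in its place. By (2) for $\theta$,
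$$0\le\xi:=\Delta_a-\Delta_{a'}=c_m(\theta_{f,m}-\theta_{e,m})\le\kappa(\theta_{f,m'}-\theta_{e,m'}).$$
By (2) for $\lambda$, and since $g_e\le\Delta_a=\Delta_{a'}+\xi$,
$$\mu_\lambda(a)-\mu_\lambda(a')\le\kappa(\lambda_{e,m'}-\lambda_{f,m'})_+\le(g_e/4-\xi)_+\le\Delta_{a'}/4 .$$
Adding (17) for $a'$ gives $\mu_\lambda(a)<\mu_\lambda(a^*)$. Every elementary allocation is now covered, so $a^*$ is optimal for $\lambda$.

This step adds cost at most $64\kappa^2NK/\Delta$ and weight at most $64\kappa^2NK/\Delta^2$. The costs (14) and the weights $2\gamma+\gamma'$ are bounded by geometric series in $j$. Summing them, and using $w\le N\le K$ and $\overline M\le M$, proves both bounds of the lemma. ∎

## Appendix D: Proof of Theorem 2

Put $\Lambda=C_1\kappa^3(NK+Nw\overline M)/\Delta$ and $H=C_1\kappa^3NKM$. In this appendix, $\mathcal O(\cdot)$ hides constants that depend on $N,K,M,\kappa$ and $\Delta$. We let the algorithm run forever and charge in full every epoch that starts within the first $T$ slots.

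First, we bound the regret of exploitation. Let $F_z$ be the event that epoch $z$ has a verification phase and $\|\tilde\theta-\theta\|_\alpha>1/4$. Condition on the history before that phase. A pair $i=(e,m)$ then receives a fixed number $n_i\ge\beta_z\sum_{a\ni i}\alpha_a$ of samples.

The variables $Y_i=n_i(\tilde\theta_i-\theta_i)^2$ are independent. Hoeffding's inequality gives $\Pr(Y_i>u)\le2e^{-2u}$, so $\mathbb Ee^{Y_i}\le3$. Therefore
$$\Pr(F_z)\le3^{NKM}e^{-\beta_z/16}\le e^{-2^z}.$$
If the test is passed and $F_z$ does not occur, then $\|\theta-\hat\theta\|_\alpha\le3/4$. By Lemma 2, the exploited allocation is then optimal for $\theta$. So all exploitation phases together have expected regret at most $\sum_zN2^{2^z}e^{-2^z}=\mathcal O(1)$.

Second, we bound the regret of the other phases. Fix $\tau>0$ with $2N\tau\le\Delta/2$ and $4NH\tau^2/\Delta^2\le1/16$. Let $E_z$ be the event that all means of the estimation phase are within $\tau/2$ of $\theta$. Then
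$$\Pr(E_z^c)\le p_z:=2NKMe^{-z^2\tau^2/2}.$$

On $E_z$ we have $\|\hat\theta-\theta\|_\infty\le\tau$, so the difference between the sum rates of any two allocations is estimated within $\Delta/2$. Hence $\hat\theta$ has the optimum $a^*$, we have $\hat\Delta\ge\Delta/2$, and each $\Delta_a$ is at most twice its value under $\hat\theta$.

For $z\ge z_0=\lceil2/\Delta\rceil$, the verification phase therefore takes place on $E_z$. Halving $\Delta$ increases $w$ by at most a factor $\sqrt2$. By Lemma 2, the regret of this phase is thus at most
$$6\beta_z\Lambda+N|\mathcal A|.$$
Lemma 2 also gives $\|\hat\theta-\theta\|_\alpha^2\le N\tau^2\cdot4H/\Delta^2\le1/16$. So the test is passed on $E_z\setminus F_z$.

On any event, the verification phase lasts at most $\beta_zHz^2+|\mathcal A|=\mathcal O(z^22^z)$ slots, because $\hat\Delta\ge1/z$. Its counts therefore have $\mathcal O(z)$ bits, and estimation and signalling together take $\mathcal O(z^2)$ slots. Verification on the events $E_z^c$ costs $\sum_zp_z\,\mathcal O(z^22^z)=\mathcal O(1)$ in total. Verification in the epochs $z<z_0$ also costs $\mathcal O(1)$.

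Finally, let $Z\ge z_0$ be the least integer with $2^{2^Z}\ge T$. For large $T$, we have $2^Z\le2\log_2T$. An epoch $z>Z$ starts within the first $T$ slots only if epoch $z-1$ had no exploitation phase. This has probability at most $p_{z-1}+e^{-2^{z-1}}$. Multiplying by $\mathcal O(z^22^z)$ and summing shows that these epochs contribute $\mathcal O(1)$. Altogether,
$$\overline{Reg}(T)\le\sum_{z=1}^Z\big(6\beta_z\Lambda+\mathcal O(z^2)\big)+\mathcal O(1)\le384\Lambda\log_2T+\mathcal O\big((\ln\ln T)^3\big).\qquad∎$$
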